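\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\rd}{{\rm d}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vX}{{\mathbf X}}
\newcommand{\vZ}{{\mathbf Z}}
\allowdisplaybreaks

\begin{document}
\title{Hardness of the entropy of fixed and random Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing the differential entropy of a given $q$-component Gaussian mixture in $\mathbb R^n$ with equal weights and unit covariance. We prove that computing it to a prescribed number of binary places is \#P-hard. The hardness persists when the means are i.i.d.\ centered Gaussian vectors with covariance $\mu\mathbf 1$, provided that $n$ and $q$ are polynomially related and $q^{-O(1)}\le n\mu\le O(\ln q)$. For any fixed $\gamma\in(0,1)$, reaching error $2^{-q^\gamma}$ on 90\% of these random mixtures is \#P-hard under randomized reductions. Under the randomized Exponential Time Hypothesis, and for every large constant $C$, reaching error $q^{-C}$ on any fixed positive fraction of them takes time $q^{\Omega(C/\ln C)}$. Monte Carlo sampling takes time $q^{2C+O(1)}$, so its exponent is optimal up to a factor $O(\ln C)$. In contrast, the entropy averaged over the means can be computed in time polynomial in $q$ and the number of places.
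\end{abstract}

\section{Introduction}

\subsection{Gaussian Mixtures}
An $n\times q$ matrix $W$ with columns $\vw_1,\dots,\vw_q$ defines a Gaussian mixture and its differential entropy,
\begin{equation}
\label{mix}
f_W(\vx)=\frac1q\sum_{j=1}^q(2\pi)^{-n/2}e^{-|\vx-\vw_j|^2/2},\qquad h(W)=-\int f_W\ln f_W\,\rd\vx .
\end{equation}
Up to an additive constant, $h(W)$ is the mutual information that the constellation $W$ carries over the Gaussian channel. It is also the entropy of a kernel density estimate, and of a data set after noise has been added in a diffusion model. In spread-spectrum watermarking it measures how well a watermark can be detected \cite{JS}. Equation \eqref{mix} is the simplest kind of Gaussian mixture, so a worst-case lower bound for it also applies when arbitrary weights and covariances are allowed.

Work on this entropy usually starts from the observation that no closed form is known. Monte Carlo sampling reaches error $\epsilon$ at a cost proportional to $\epsilon^{-2}$, which is exponential in the number of correct digits. One would like a formula or an expansion that does much better. We ask whether this is possible, either for all mixtures or for typical ones.

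\subsection{Related Work}
Huber et al.\ \cite{Huber} expand the logarithm around the component means. Kolchinsky and Tracey \cite{KT} give bounds in terms of pairwise distances, and Lee \cite{Lee} gives a closed-form approximation from pairwise overlaps. Methods with adjustable accuracy include the bounds of Moshksar and Khandani \cite{MK}, the polynomial series of Dahlke and Pacheco \cite{DP}, and Gauss--Hermite quadrature \cite{Shim}.

Our starting point is the paper of Joudeh and \v{S}kori\'{c} \cite{JS}. They take i.i.d.\ Gaussian means with covariance $\mu\mathbf 1$ and expand the \emph{average} entropy to second order in $\mu$. They regard the average as slightly easier than the entropy for fixed displacements, and propose fixed displacements and higher orders as the next steps.

Hardness is known for some neighboring quantities. The volume of a polytope \cite{DF} and the total variation distance between discrete product distributions \cite{BG} are \#P-hard, and the entropy of a probabilistic circuit is coNP-hard \cite{Vergari}. Goldfeld et al.\ \cite{GGWP} prove lower bounds on the number of samples needed when the mixing distribution is unknown. We know of no computational lower bound for the entropy of an explicitly given Gaussian mixture.

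We use several ideas from complexity theory. The twisted pairs of Section \ref{sec:twist} are a geometric version of the construction of Cai, F\"urer and Immerman \cite{CFI}, which Curticapean \cite{Curt} used to isolate hard terms in linear combinations of homomorphism counts. Interpolation along a random line goes back to Lipton \cite{Lipton}. It was combined with Berlekamp--Welch decoding in \cite{GS}, applied to Gaussian permanents in \cite{AA}, and made tolerant to numerical noise in \cite{BFLL}. Our exponent $C/\ln C$ comes from the embedding method of Marx \cite{Marx}; see also \cite{CDNW}. We also use random isolation in the manner of \cite{VV}.

\subsection{Contributions}
We first treat fixed displacements. Computing $h(W)$ to $b$ binary places is \#P-hard, and so is computing the coefficients of its expansion in $\mu$, even for means in the unit ball (Theorem~\ref{thm:sharpP}). Under the randomized Exponential Time Hypothesis (rETH) there is a $c>0$ such that no algorithm reaches error $\epsilon$ in time $\epsilon^{-c}$ times a polynomial in the input length (Theorem~\ref{thm:eth}).

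Our main result, Theorem \ref{thm:main}, concerns the random mixtures of \cite{JS}, with $n$ and $q$ polynomially related and $q^{-O(1)}\le n\mu\le O(\ln q)$. This range runs from nearly coinciding components to nearly separated ones. We prove that high-precision computation on 90\% of these mixtures is \#P-hard under randomized reductions. Under rETH and for large $C$, error $q^{-C}$ requires time $q^{\Omega(C/\ln C)}$, even if the algorithm only has to succeed on a fixed positive fraction of the mixtures. Thus, under rETH, polynomial time gives polynomially small error and no more, just as it does for Monte Carlo sampling.

The average entropy, on the other hand, can be computed to $b$ places in polynomial time (Proposition \ref{prop:avg}). The two problems compared in \cite{JS} therefore differ greatly in complexity.

\section{Encoding Counts in the Entropy}

\subsection{Notation}
We write $h_1=\frac12\ln 2\pi e$, and $\vZ$ is a standard Gaussian vector. The identity matrix is $\mathbf 1$ and the operator norm is $\|\cdot\|$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The numbers $c_1,c_2,c_3$ are absolute constants. Inputs are rational, and a requested number of binary places is given in unary.

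We use two facts from complexity theory. First, counting the perfect matchings of a cubic graph is \#P-hard \cite{DL}. The count is multiplicative over components, so the graph may be taken connected. Second, rETH is the hypothesis that bounded-error randomized algorithms for 3-SAT need time exponential in the number of variables. By the sparsification lemma \cite{IPZ} and the usual splitting of variables, it implies the following statement.
\begin{quote}
There is a $\delta>0$ such that no bounded-error randomized algorithm decides, in time $O(2^{\delta\ell})$, the satisfiability of formulas with $\ell$ clauses of size at most three in which every variable occurs at most three times.
\end{quote}
We call such formulas \emph{sparse}, and we reserve $\delta$ for this constant.

\subsection{Starting Point}
Conditioning on the component gives
\begin{equation}
\label{form1}
h(W)=nh_1-\frac1q\sum_{i=1}^q\EE\ln\frac1q\sum_{j=1}^q\exp\left\{(\vw_j-\vw_i)\cdot\vZ-\tfrac12|\vw_j-\vw_i|^2\right\}.
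\end{equation}
Writing $f_W$ relative to the standard Gaussian density gives
\begin{equation}
\label{form2}
h(W)=nh_1+\frac1{2q}\sum_{j=1}^q|\vw_j|^2-\EE[L\ln L],\qquad L=\frac1q\sum_{j=1}^qe^{\vw_j\cdot\vZ-|\vw_j|^2/2}.
\end{equation}
In particular, $h(W)-nh_1$ depends only on the Gram matrix $W^\T W$.

The quantity $nh_1+\ln q-h(W)$ is the expected entropy of the posterior distribution of the component, and this entropy lies in $[0,\ln q]$. Hence $O(\epsilon^{-2}\ln^2q)$ samples, each costing $O(nq)$ operations, give $h(W)$ within $\epsilon$ with probability $0.99$. This is the upper bound against which our results should be read.

The lower bounds are obtained in four steps:
\begin{itemize}
\item We bound the derivatives of $h$ along lines, so that Taylor coefficients can be recovered from approximate values.
\item We build two mixtures whose expansions agree up to a high order. Their first difference is proportional to the answer of a counting problem.
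\item We show that such pairs can be placed close to almost every random mixture.
\item We show that an algorithm for random mixtures can evaluate every mixture in that neighborhood.
\end{itemize}

\subsection{Smoothness and Interpolation}
One cannot count on a convergent expansion at coinciding means; see \cite{Zhang} for the scalar case. Bounds on finitely many derivatives will be enough.

\begin{lemma}
\label{lem:smooth}
Suppose that the columns of $V$ have norm at most $\zeta$, and that those of $W+tV$ have norm at most $r$ for $t\in[0,1]$. Then $F(t)=h(W+tV)$ is smooth, and for $k\ge1$ and $t\in[0,1]$,
\begin{equation}
\frac{|F^{(k)}(t)|}{k!}\le\left[c_1\zeta\left(r+\sqrt{k+\ln q}\right)\right]^k .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:smooth}.
\end{proof}

\begin{lemma}
\label{lem:interp}
Let $P$ be a real polynomial of degree less than $J$, let $M\ge J$, and let $y_1,\dots,y_M$ and $\nu>0$ be rational. Call $y_i$ accurate if $|y_i-P(i/M)|\le\nu$.
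\begin{enumerate}
\item[(i)] The polynomial $\tilde P$ of degree less than $J$ that interpolates any $J$ accurate values satisfies $\|\tilde P-P\|_1\le(11M/J)^J\nu$.
\item[(ii)] If $M=20J$ and at most $9J$ values are inaccurate, then from $y_1,\dots,y_M$ and $\nu$ one can find in polynomial time a $\tilde P$ of degree less than $J$ with $\|\tilde P-P\|_1\le c_2^J\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:interp}.
\end{proof}

\begin{corollary}
\label{cor:coeff}
Let $|F^{(2a)}|/(2a)!\le D$ on $[0,\theta]$. If the values $F(i\theta/2a)$, $i=1,\dots,2a$, are known within $\epsilon$, then interpolation gives $F^{(a)}(0)/a!$ within $121^a(\epsilon\theta^{-a}+D\theta^a)$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:interp}(i) to the Taylor polynomial of $x\mapsto F(\theta x)$, with $M=J=2a$ and $\nu=\epsilon+D\theta^{2a}$.
\end{proof}

\subsection{Twisted Pairs of Mixtures}
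\label{sec:twist}
A \emph{network} consists of a connected $d$-regular graph on $m$ vertices, with $d\ge3$ odd, and a nonempty finite list $T_v$ for each vertex $v$. An entry $x$ of $T_v$ assigns a label $x_e$ to each edge $e$ at $v$. Entries may be repeated. A \emph{solution} selects one entry from every list so that, on every edge, the entries at the two ends have the same label. We write $N$ for the number of solutions. Note that $m$ is even, because $d$ is odd.

Take an orthonormal vector $\ve_{e,y}$ for every edge $e$ and every label $y$ that occurs on it. For each vertex $v$, each entry $x\in T_v$, and each choice of signs $(\omega_e)_{e\ni v}$ with product $+1$, form the vector
\begin{equation}
\label{gadget}
\vb=\sum_{e\ni v}\omega_e\,\ve_{e,x_e}.
\end{equation}
Let $B_+$ be the matrix of these $q_B=2^{d-1}\sum_v|T_v|$ columns. It has at most $q_B$ rows. Let $B_-$ be obtained from $B_+$ by negating the columns that belong to one fixed vertex.

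For later use we give each column a private orthogonal displacement of squared length $\lambda\ge0$. We also add $q-q_B\ge0$ further components, given by an arbitrary matrix $Y$:
\begin{equation}
\label{pair}
W_\pm(t)=\begin{pmatrix}tB_\pm&0\\ \sqrt\lambda\,\mathbf 1&0\\0&Y\end{pmatrix},\qquad \Delta(t)=h(W_-(t))-h(W_+(t)).
\end{equation}

\begin{theorem}
\label{thm:twist}
As $t\to0$,
\begin{equation}
\Delta(t)=\kappa N\,t^{dm}+O(t^{dm+1}),
\end{equation}
where $\kappa$ depends only on $d$, $m$, $\lambda$ and the Gram matrix of $W_\pm(0)$. Furthermore:
\begin{enumerate}
\item[(i)] If $\lambda=0$ and $q=q_B$, then $\kappa=2(m-2)!\,(2^{d-1}/q)^m$.
\item[(ii)] If $d=3$, then $\kappa\ge(14qe^\lambda)^{-m}$ for every $\lambda$ and $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:twist}.
\end{proof}

The proof writes $\kappa$ as the integral of an $m$-th power against a positive weight. Since $m$ is even, the other components cannot cancel the signal. This is what will allow us to hide a network inside a random mixture.

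\section{Fixed Displacements}
In this section $\lambda=0$ and $q=q_B$, so the means are the columns of $tB_\pm$. The role of $\mu$ is played by $t^2$.

\begin{theorem}
\label{thm:sharpP}
Given $W$ and $b$, computing $h(W)$ within $2^{-b}$ is \#P-hard. Given $W$ and $k$ in unary, computing the coefficient of $\mu^k$ in the expansion of $h(\sqrt\mu\,W)$ at $\mu=0$ is \#P-hard. Both statements hold with $n\le q$ and all means in the unit ball.
\end{theorem}
\begin{proof}
On a connected cubic graph, let every list consist of $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. Then $N$ is the number of perfect matchings, $n=3m$, $q=12m$, and $\kappa=2(m-2)!/(3m)^m$. Theorem \ref{thm:twist} gives the second statement, with $W=B_\pm/2$ and $k=3m/2$.

By Lemma \ref{lem:smooth} and Taylor's theorem,
\begin{equation}
\left|\frac{\Delta(t)}{\kappa t^{3m}}-N\right|\le m^{O(m)}\,t .
\end{equation}
Take $t=2^{-m^2}$ and $b=4m^3$. For large $m$, the two entropies $h(tB_\pm)$, known within $2^{-b}$, determine $N$ by rounding.
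\end{proof}

\begin{theorem}
\label{thm:eth}
Assume rETH. There is a $c>0$ such that no bounded-error randomized algorithm computes $h(W)$ within $\epsilon$ in time $\epsilon^{-c}$ times a polynomial in the input length. This holds with $n\le q$ and all means in the unit ball.
\end{theorem}
\begin{proof}
See Appendix \ref{app:eth}.
\end{proof}

\section{Random Displacements}
From now on the entries of $W$ are i.i.d.\ Gaussian with mean zero and rational variance $\mu>0$. We call this distribution \emph{the ensemble}.

\subsection{The Average}
\begin{proposition}
\label{prop:avg}
Let $\Lambda(u,r,v)=\EE\exp\{-\exp(u-\frac12|r\ve_1+\sqrt v\,\vZ|^2)\}$, and let $\chi_n$ be the norm of a standard Gaussian vector in $\mathbb R^n$. Then
\begin{equation}
\label{avg}
\EE\,h(W)=\frac n2\ln2\pi+\ln q+\int_{-\infty}^{\infty}\left\{\EE\left[\Lambda\Big(u,\tfrac{\chi_n}{\sqrt{1+\mu}},\tfrac{\mu}{1+\mu}\Big)\Lambda\big(u,\chi_n\sqrt{1+\mu},\mu\big)^{q-1}\right]-e^{-e^u}\right\}\rd u .
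\end{equation}
This number can be computed within $2^{-b}$ in time polynomial in $n$, $q$, $b$, $\mu$ and the bit length of $\mu$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

\subsection{Planting a Network}
We now turn to individual draws. Fix an integer $A\ge1$, and let $n=n(q)$ and $\mu=\mu(q)$ be computable in time $q^{O(A)}$ and satisfy
\begin{equation}
\label{regime}
q^{1/A}\le n\le q^A,\qquad q^{-A}\le n\mu\le A\ln q .
\end{equation}
All statements below are for sufficiently large $q$. We put
\begin{equation}
\lambda=n\mu,\qquad\beta=\frac1{8A},\qquad q_0=\lfloor q^\beta\rfloor,\qquad K=96A(A+3)(A+7).
\end{equation}
Call an $n\times q$ matrix $U$ \emph{regular} if every entry of $U^\T U-\lambda\mathbf 1$ is at most $\lambda q^{-3\beta}$ in absolute value. Since $n\ge q^{8\beta}$, Bernstein's inequality shows that a draw from the ensemble is regular with probability $1-o(1)$. Call a matrix \emph{close} to $U$ if each of its columns is within $q^{-7\beta/4}$ of the corresponding column of $U$.

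\begin{lemma}
\label{lem:plant}
Let $U$ be regular. For every network with $d=3$ and $q_B\le q_0$, and for $0\le t\le1/q$, there are $n\times q$ matrices $U_\pm(t)$ close to $U$ that have the same Gram matrices as $W_\pm(t)$ in \eqref{pair}, for some $Y$ independent of $t$ and of the sign. They are computable in time polynomial in $q$ and the number of places. The matrix $U_\pm(0)$ does not depend on the network.
\end{lemma}
\begin{proof}
See Appendix \ref{app:plant}.
\end{proof}

\subsection{Self-Correction Near a Random Mixture}
Consider a randomized algorithm $\mathcal A$ that receives $W$ rounded to $q$ binary places. We say that it \emph{succeeds with error $\epsilon$} if its output is within $\epsilon$ of $h(W)$. The planted matrices are atypical, so $\mathcal A$ may fail on all of them. We reach them by extrapolation.

Let $U$ and $\Gamma$ be independent draws from the ensemble. Then
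\begin{equation}
\label{split}
W=\sqrt{1-q^{-2}}\,U+q^{-1}\Gamma
\end{equation}
is again such a draw. Let $p(U)$ be the probability, given $U$, that $\mathcal A$ succeeds on $W$. The randomness left in $\Gamma$ allows the target of the extrapolation to depend on $U$ in any way.

\begin{lemma}
\label{lem:correct}
Let $U$ be regular and let $W^*$ be close to $U$. Let $1\le J\le Kq^\beta$, and let success refer to an error $\epsilon\le q^{-(A+3)J}$.
\begin{enumerate}
\item[(i)] If $p(U)\ge0.79$, then $h(W^*)$ can be computed within $q^{-\beta J/2}$ with probability $1-o(1/q)$, using polynomial time and polynomially many calls to $\mathcal A$.
\item[(ii)] If $J$ and $p>0$ are fixed and $p(U)\ge p/2$, then the same accuracy can be reached with probability bounded away from zero, using time $q^{O(A)}$ and $O(1)$ calls to $\mathcal A$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:correct}.
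\end{proof}

\subsection{Hardness for Typical Mixtures}
\begin{theorem}
\label{thm:main}
Let $W$ be drawn from the ensemble, with parameters satisfying \eqref{regime}. Probabilities are taken over $W$ and the coins of the algorithm.
\begin{enumerate}
\item[(a)] Let $\gamma\in(0,1)$. If a polynomial-time algorithm succeeds with error $2^{-q^\gamma}$ with probability at least $0.9$ for all large $q$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.
\item[(b)] Assume rETH. There are $c>0$ and $C_0$, depending only on $A$ and $\delta$, with the following property. For all $C\ge C_0$ and $p>0$, no algorithm running in time $O(q^{cC/\ln C})$ succeeds with error $q^{-C}$ with probability at least $p$ for all large $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By part (b), under rETH every polynomial-time algorithm has a constant $C$ such that, along a sequence of values of $q$, its error exceeds $q^{-C}$ with probability tending to one.

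\section{Discussion}
Theorem \ref{thm:sharpP} gives a precise meaning to the absence of a closed form. Unless $\mathrm P^{\#\mathrm P}=\mathrm P$, no formula for $h(W)$ can be evaluated to $b$ places in polynomial time. The same applies to any series whose terms can be evaluated in polynomial time and whose error decreases geometrically, uniformly in $W$. The growth in bookkeeping at higher orders noted in \cite{JS} is therefore unavoidable for fixed displacements. For the average it can be bypassed by Equation \eqref{avg}.

Both restrictions on $n\mu$ in Theorem \ref{thm:main}(b) are needed. If $n\mu$ is smaller than every power of $1/q$, then with high probability $nh_1$ is within every power of $1/q$ of $h(W)$, by Equation \eqref{form2} and $h(W)\ge nh_1$. If $n\mu/\ln q\to\infty$, the same holds for $nh_1+\ln q$, by the bounds of \cite{KT}.

Our results concern high accuracy in growing dimension. They do not exclude fast algorithms in fixed dimension, or good deterministic approximations of moderate accuracy. The factor $\ln C$ in Theorem \ref{thm:main}(b) comes from routing a formula through a cubic graph. The same loss occurs in \cite{Marx}, and we do not know whether it can be removed.

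\appendix

\section{Proof of Lemma \ref{lem:smooth}}
\label{app:smooth}
We may assume $\zeta>0$. In Equation \eqref{form1} for $W+tV$, fix $i$, $\vZ$ and $t$. Put
\begin{equation}
R=\max_j\frac{|(\vv_j-\vv_i)\cdot\vZ|}{2\zeta}.
\end{equation}
Each exponent is a quadratic polynomial in $t$. When $t$ is replaced by $t+s$ with $s$ complex, the exponent changes by at most $2\zeta|s|(R+2r)+2\zeta^2|s|^2$. This is less than $1/3$ on the disc
\begin{equation}
|s|\le\rho=\frac1{8\zeta(R+2r+1)}.
\end{equation}
On this disc the sum over $j$ is multiplied by a convex combination of numbers within $e^{1/3}-1<1/2$ of $1$. The change in its logarithm is therefore holomorphic in $s$ and has modulus at most $1$. By Cauchy's estimate, its $k$-th Taylor coefficient has modulus at most $\rho^{-k}$.

Since $\Pr(R>y)\le2qe^{-y^2/2}$, we have $(\EE R^k)^{1/k}=O(\sqrt{k+\ln q})$. The bound $\rho^{-k}$ is thus integrable, and it does not depend on $t$. We may therefore differentiate under the expectation, and the claim follows.

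\section{Proof of Lemma \ref{lem:interp}}
\label{app:interp}
(i) The $J$ nodes lie in $[0,1]$ and are at least $1/M$ apart. The Lagrange polynomial of the $i$-th smallest node therefore has $\|\cdot\|_1$ at most $(2M)^{J-1}/[(i-1)!(J-i)!]$. These bounds sum to
\begin{equation}
\frac{(4M)^{J-1}}{(J-1)!}\le\frac{(4M)^J}{J!}\le\left(\frac{11M}J\right)^J .
\end{equation}
This argument does not use rationality.

(ii) By linear programming, find a monic $E$ of degree $9J$ with $\|E\|_1\le2^{9J}$, and a $Q$ of degree less than $10J$, such that
\begin{equation}
|Q(i/M)-y_iE(i/M)|\le\nu\qquad\text{for all }i.
\end{equation}
A solution exists: let $E$ have its roots in $[0,1]$, including all inaccurate nodes, and let $Q=PE$.

For any solution, $|Q-PE|\le(1+2^{9J})\nu$ at the accurate nodes, and there are at least $11J$ of these. Part (i), with $10J$ in place of $J$, gives $\|Q-PE\|_1\le c_3^J\nu$. A second linear program finds a $\tilde P$ of degree less than $J$ that minimizes $\|Q-\tilde PE\|_1$. Then $\|(\tilde P-P)E\|_1\le2c_3^J\nu$.

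The Mahler measure $\mathcal M$ is multiplicative, is at least $1$ on monic polynomials, and satisfies $\mathcal M(G)\le\|G\|_1\le2^{\deg G}\mathcal M(G)$. Hence
\begin{equation}
\|\tilde P-P\|_1\le2^J\mathcal M\big((\tilde P-P)E\big)\le2^{J+1}c_3^J\nu .
\end{equation}

\section{Proof of Theorem \ref{thm:twist}}
\label{app:twist}
\emph{Symmetry.} For $\sigma\in\{\pm1\}^m$, multiply the columns of $B_+$ at each vertex $v$ by $\sigma_v$, and form the matrix \eqref{pair}. Let $L_\sigma(t)$ be the corresponding variable $L$ in \eqref{form2}. Since $d$ is odd, the columns at $v$ are now the vectors \eqref{gadget} whose signs have product $\sigma_v$.

Reflecting all coordinates that belong to one edge changes $\sigma$ at the two ends of that edge, up to a permutation of the columns. The permutation can be absorbed by permuting the rows of the middle block. The graph is connected, so the law of $L_\sigma(t)$ depends only on $\prod_v\sigma_v$. We write $L_\pm(t)$ for the two cases, and for $s>0$ we put
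\begin{equation}
\label{theta}
\Theta(t,s)=\EE e^{-sL_+(t)}-\EE e^{-sL_-(t)}=2^{1-m}\sum_\sigma\Big(\prod_v\sigma_v\Big)\EE e^{-sL_\sigma(t)}.
\end{equation}

\emph{Integral representation.} For $y>0$,
\begin{equation}
y\ln y-y=\int_0^\infty\left(e^{-sy}-1+sye^{-s}\right)\frac{\rd s}{s^2}.
\end{equation}
We have $\EE L_\pm(t)=1$ and $\EE L_\pm(t)^2<\infty$, and the column norms of the two mixtures agree. So Equation \eqref{form2} and Fubini's theorem give
\begin{equation}
\label{deltaint}
\Delta(t)=\int_0^\infty\Theta(t,s)\frac{\rd s}{s^2}.
\end{equation}

We may differentiate in $t$ under the integral and the expectations. To see this, note that on $[0,1]$ each $t$-derivative of $L$ is at most $L$ times a polynomial in $|\vZ|$. By the chain rule, each derivative of $e^{-sL}$ is bounded by such a polynomial. Likewise, each derivative of $e^{-sL}-1+sL$ is bounded by $(sL)^2$ times such a polynomial. Using $\EE L=1$ again, we get $\partial_t^k\Theta=O(\min(1,s^2))$ for every $k$, uniformly in $t$.

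\emph{Leading term.} Let $g$ be standard normal, and define
\begin{equation}
\xi=\frac sq\,e^{\sqrt\lambda g-\lambda/2},\qquad\psi_s(y)=\ln\EE\exp(-e^y\xi).
\end{equation}
Let $\vz$ be the part of $\vZ$ in the first block of \eqref{pair}. Integrating over the other two blocks gives
\begin{equation}
\EE e^{-sL_\sigma(t)}=\phi(s)\,\EE\prod_v\Phi_v(\sigma_v),\qquad\Phi_v(\pm1)=\exp\sum_{\vb\text{ at }v}\psi_s\left(\pm t\,\vb\cdot\vz-\tfrac d2t^2\right).
\end{equation}
Here $\phi(s)$ is the factor contributed by $Y$, and the sum is over the columns of $B_+$ at $v$. By \eqref{theta},
\begin{equation}
\label{thetaprod}
\Theta(t,s)=2\phi(s)\,\EE\prod_v\frac{\Phi_v(1)-\Phi_v(-1)}2 .
\end{equation}

A monomial in the $\omega_e$ survives summation over all signs with product $+1$ only if its exponents are all even or all odd. Hence $\sum_{\vb\text{ at }v}(\vb\cdot\vz)^k$ vanishes for odd $k<d$. For $k=d$ it equals $2^{d-1}d!\,P_v(\vz)$, where
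\begin{equation}
P_v(\vz)=\sum_{x\in T_v}\prod_{e\ni v}z_{e,x_e}.
\end{equation}
Expanding $\psi_s$ around $-dt^2/2$, we obtain
\begin{equation}
\frac{\Phi_v(1)-\Phi_v(-1)}2=e^{2^{d-1}|T_v|\psi_s(0)}\,2^{d-1}\psi_s^{(d)}(0)\,P_v(\vz)\,t^d+O(t^{d+1}).
\end{equation}
In each term of $\prod_vP_v$, an edge $e$ contributes a factor $z_{e,y}z_{e,y'}$. Its expectation is $1$ if $y=y'$ and $0$ otherwise, and different edges are independent. Thus $\EE\prod_vP_v=N$. Also $\phi(s)e^{q_B\psi_s(0)}=\EE e^{-sL(0)}$. Substituting in \eqref{thetaprod} and \eqref{deltaint} proves the expansion, with
\begin{equation}
\label{kappa}
\kappa=2\int_0^\infty\EE\big[e^{-sL(0)}\big]\left(2^{d-1}\psi_s^{(d)}(0)\right)^m\frac{\rd s}{s^2}.
\end{equation}
This has the stated dependence. It is finite by the bound on $\partial_t^{dm}\Theta$, applied to a network with one entry per list and $N=1$, the unused columns being moved into $Y$.

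\emph{Value of $\kappa$.} In case (i), $L(0)=1$ and $\psi_s(y)=-se^y/q$. So \eqref{kappa} equals $2(m-2)!(2^{d-1}/q)^m$.

In case (ii), let primes on expectations and cumulants refer to the law of $\xi$ tilted by $e^{-\xi}$. Then
\begin{equation}
\psi_s'''(0)=-\EE'\xi+3\,\mathrm{Var}'\xi-\mathrm{cum}_3'\,\xi\le-\EE'\xi+3(1+\EE'\xi)\,\EE'\xi^2 .
\end{equation}
Put $\alpha=s/q$ and $s_0=e^{-\lambda}/14$, and let $s\le s_0$. Tilting by a decreasing function lowers the moments, so $\EE'\xi\le\alpha\le1$ and $\EE'\xi^2\le\alpha^2e^\lambda$. Moreover $\EE'\xi\ge\EE[\xi(1-\xi)]=\alpha-\alpha^2e^\lambda$. Therefore
\begin{equation}
\psi_s'''(0)\le-\alpha+7\alpha^2e^\lambda\le-\alpha/2 .
\end{equation}
The integrand in \eqref{kappa} is nonnegative because $m$ is even, and $\EE e^{-sL(0)}\ge e^{-s}$ by Jensen's inequality. Hence
\begin{equation}
\kappa\ge\frac2e\int_0^{s_0}\left(\frac{2s}q\right)^m\frac{\rd s}{s^2}=\frac{2^{m+1}}{e(m-1)}\,\frac{s_0^{m-1}}{q^m}\ge\left(\frac{s_0}q\right)^m .
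\end{equation}

\section{Proof of Theorem \ref{thm:eth}}
\label{app:eth}
Let $c=\delta/16$, and suppose that an algorithm exists whose polynomial has degree $k$. Fix an even $m\ge4$ with $m>24k/\delta$.

Split the clauses of a sparse formula into $m$ groups of at most $\lceil\ell/m\rceil$ clauses. We use the complete graph on the groups, so $d=m-1$. A label on an edge is an assignment to the variables shared by its two groups. For every satisfying assignment of the variables of group $v$, put its restrictions to the edges into $T_v$. If a list is empty, the formula is unsatisfiable. Otherwise it is satisfiable exactly when $N\ge1$. Since $|T_v|\le8^{\ell/m+1}$, Theorem \ref{thm:twist}(i) gives
\begin{equation}
n\le q=O(8^{\ell/m}),\qquad\kappa\ge(8m)^{-m}2^{-3\ell}.
\end{equation}

Apply Corollary \ref{cor:coeff} to $\Delta$, with $a=dm$ and $\theta=2^{-\lceil4\ell/a\rceil}$, using entropies computed within $\epsilon=2^{-8\ell}$. For large $\ell$ all means lie in the unit ball. By Lemma \ref{lem:smooth} we may take $D=O(\ell^a)$. So we obtain $\kappa N$ within $O(\ell^a2^{-4\ell})=o(\kappa)$, which decides satisfiability.

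Only $O(1)$ entropies are needed, and taking medians makes all of them accurate with probability $0.9$. Each input has length $O(\ell\,2^{6\ell/m})$. The total time is $\ell^{O(1)}2^{(6k/m+8c)\ell}=O(2^{\delta\ell})$, contradicting rETH.

\section{Proof of Proposition \ref{prop:avg}}
\label{app:avg}
Let $\vX=\vw_1+\vZ$ and $\Sigma=\sum_je^{-|\vX-\vw_j|^2/2}$. By symmetry, $\EE h(W)=\frac n2\ln2\pi+\ln q-\EE\ln\Sigma$. Frullani's formula reads
\begin{equation}
-\ln\Sigma=\int_{-\infty}^\infty\left(e^{-e^u\Sigma}-e^{-e^u}\right)\rd u .
\end{equation}
Given $\vX$, the vectors $\vX-\vw_j$ are independent and Gaussian. The first has mean $\vX/(1+\mu)$ and covariance $\frac\mu{1+\mu}\mathbf 1$. The others have mean $\vX$ and covariance $\mu\mathbf 1$. Since $|\vX|$ has the law of $\chi_n\sqrt{1+\mu}$, Equation \eqref{avg} follows.

The function $\Lambda$ is an integral over at most two variables: the first coordinate of $\vZ$ and the norm of the remaining ones. The outer integral is over $u$ and $\chi_n$. We have $e^{-|\vZ|^2/2}\le\Sigma\le q$. So the integrand in \eqref{avg} has modulus at most $qe^u$ for $u<0$, and at most $2\exp(-e^{u/2})+\Pr(|\vZ|^2>u)$ for $u>0$. The other three variables have Gaussian tails, and the power $q-1$ amplifies errors in $\Lambda\in[0,1]$ by at most $q$. All four variables can therefore be cut off at a polynomial bound, with total error $2^{-b-1}$.

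The truncated integrands are entire. In a complex neighborhood of inverse polynomial width, the inner exponent in $\Lambda$ has imaginary part in $(-\pi/2,\pi/2)$, so the outer exponential has modulus at most $1$. In that neighborhood both integrands are bounded by the exponential of a polynomial. Divide each domain into polynomially many cells, each small compared with this width. By Cauchy's estimates, interpolation of polynomial degree on each cell gives the required accuracy. This evaluates first $\Lambda$ and then the outer integral in polynomial time.

\section{Proof of Lemma \ref{lem:plant}}
\label{app:plant}
Let $U_0$ consist of the first $q_0$ columns of $U$. Regularity gives $U_0^\T U_0=\lambda(\mathbf 1+\Xi)$ with $\|\Xi\|\le q^{-2\beta}$. The matrix $O=U_0(U_0^\T U_0)^{-1/2}$ has orthonormal columns, and
\begin{equation}
\|\sqrt\lambda\,O-U_0\|\le\sqrt\lambda\,q^{-2\beta},\qquad|O^\T\vu_j|\le2\sqrt{\lambda q_0}\,q^{-3\beta}\quad(j>q_0).
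\end{equation}
Pad $B_\pm$ with zero columns to width $q_0$. Let the first $q_0$ columns of $U_\pm(t)$ be
\begin{equation}
O\left(\lambda\mathbf 1+t^2B_\pm^\T B_\pm\right)^{1/2},
\end{equation}
and let the remaining ones be $\vu_j-OO^\T\vu_j$. The Gram matrix is that of \eqref{pair}, with the padded columns counted in $Y$. At $t=0$ the network plays no role.

The square root differs from $\sqrt\lambda\,\mathbf 1$ by at most $t\|B_\pm\|\le\sqrt{3q_0}/q$ in norm. Since $\lambda\le A\ln q$, every column moves by $O(q^{-2\beta}\sqrt{\ln q})$, which is less than $q^{-7\beta/4}$. The matrices whose roots are taken have eigenvalues between $q^{-A}/2$ and $q$, so the roots can be computed in polynomial time.

\section{Proof of Lemma \ref{lem:correct}}
\label{app:correct}
Draw $\Gamma$, form $W$ as in \eqref{split}, and put
\begin{equation}
W(x)=(1-x)W+xW^*,\qquad F(x)=h(W(x)),\qquad\tau=q^{-A-2}.
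\end{equation}
We run $\mathcal A$ on $W(i\tau/M)$ for $i=1,\dots,M$, with $M$ chosen below, and call the outputs $y_i$.

\emph{The queries look random.} Given $U$ and $W^*$, the entries of $W(x)$ are independent Gaussians of variance $(1-x)^2\mu/q^2$. The mean of $W(x)$ differs from that of $W(0)$ by at most $x\sqrt q$ in Frobenius norm. Since $\mu\ge q^{-2A}$, for $x\le\tau$ the relative entropy between the laws of $W(x)$ and $W(0)$ is
\begin{equation}
O\left(x^2nq+x^2q^3/\mu\right)=O(x^2q^{2A+3})=O(1/q).
\end{equation}
By Pinsker's inequality, each call succeeds with probability at least $p(U)-o(1)$.

\emph{The entropy is nearly a polynomial.} With probability $1-o(1)$, all columns of $\Gamma$ have norm at most $2\sqrt\lambda$. Then Lemma \ref{lem:smooth} applies with $\zeta=2q^{-7\beta/4}$ and $r=O(\sqrt{\ln q})$. Since $J\le Kq^\beta$, it gives $|F^{(J)}|/J!\le q^{-\beta J}$ on $[0,1]$. Let $P$ be the Taylor polynomial of $y\mapsto F(\tau y)$ of degree less than $J$. Then
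\begin{equation}
|F(1)-P(1/\tau)|\le q^{-\beta J},
\end{equation}
and every successful call satisfies $|y_i-P(i/M)|\le2(q^{-\beta}\tau)^J$. Let $\nu$ be a rational number between this bound and twice this bound.

Suppose that we find a $\tilde P$ of degree less than $J$ with $\|\tilde P-P\|_1\le O(1)^J\nu$. Then
\begin{equation}
|\tilde P(1/\tau)-h(W^*)|\le O(1)^J\nu\tau^{-J}+q^{-\beta J}\le q^{-\beta J/2},
\end{equation}
as required. It remains to find $\tilde P$.

(i) Take $M=20J$. By Markov's inequality, more than $9J$ calls fail with probability at most $0.21/0.45+o(1)$. So Lemma \ref{lem:interp}(ii) gives a suitable $\tilde P$ with probability greater than $0.53$. Repeat $q$ times with fresh $\Gamma$ and take the median of the results. The median is wrong with probability $e^{-\Omega(q)}$.

(ii) Take $M=\lceil12J/p\rceil$. The expected fraction of successful calls is at least $p/3$. So with probability at least $p/6$ this fraction is at least $p/6$, and then at least $J$ calls succeed. Choose $J$ of the $M$ calls uniformly at random and apply Lemma \ref{lem:interp}(i). As $M$ is fixed, this works with probability bounded away from zero.

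\emph{Finite precision.} We have described the procedure with exact real numbers, but $\mathcal A$ sees only $q$ binary places of each query. We sample the Gaussians and compute the queries to within $2^{-2q}$, which takes time $q^{O(A)}$. Given $U$, each entry of a query is Gaussian with at least inverse polynomial variance. It lies within $2^{-2q}$ of a rounding boundary with probability $O(2^{-q})$. So, except with exponentially small probability, all rounded queries equal those of the exact procedure.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\emph{Counting with $\mathcal A$.} Consider a network with $d=3$ and $q_B\le q_0$, and suppose that success of $\mathcal A$ refers to an error of at most $q^{-Km}$. Set
\begin{equation}
a=3m,\qquad\theta=q^{-A-7},\qquad J=96A(A+7)m .
\end{equation}
Then $J\le Kq^\beta$, $(A+3)J=Km$ and $q^{-\beta J/2}=\theta^{2a}$.

Draw $U$ from the ensemble and suppose that it is regular. Apply Lemma \ref{lem:correct} to the $4a$ matrices $U_\pm(i\theta/2a)$ of Lemma \ref{lem:plant}. When this works, we know the values $\Delta(i\theta/2a)$ within $2\theta^{2a}$. Lemma \ref{lem:smooth}, applied to \eqref{pair}, gives $|\Delta^{(2a)}|/(2a)!\le q^{2a}$. By Corollary \ref{cor:coeff} we then know $\kappa N$ within
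\begin{equation}
121^a(2+q^{2a})\theta^a\le(q^3\theta)^a\le\kappa\,q^{-2m}.
\end{equation}
The last step uses $\kappa\ge q^{-(A+2)m}$, which follows from Theorem \ref{thm:twist}(ii) and $\lambda\le A\ln q$.

Repeat this, with the same $U$ and the same graph, for a network that has one entry per list and exactly one solution. By Lemma \ref{lem:plant} and Theorem \ref{thm:twist} it has the same $\kappa$, so we learn $\kappa$ to the same accuracy. Since $N\le q^m$, rounding the quotient of the two estimates gives $N$.

\emph{Part (a).} Given a connected cubic graph on $m$ vertices, use the perfect matching network from the proof of Theorem \ref{thm:sharpP}. Choose $q$ polynomial in $m$ such that $q_0\ge12m$ and $q^\gamma\ge Km\log_2q$.

We have $\EE p(U)\ge0.9$. By Markov's inequality, $U$ is regular and has $p(U)\ge0.79$ with probability at least $1-0.1/0.21-o(1)>0.52$. For such $U$, all $8a=O(q)$ applications of Lemma \ref{lem:correct}(i) work with probability $1-o(1)$. We therefore count perfect matchings in polynomial time with probability at least $0.51$. A majority vote over independent runs gives $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

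\emph{Part (b).} Suppose that such an algorithm exists; $c$ and $C_0$ are chosen at the end. For $k\ge3$, the cube-connected cycles graph \cite{PV} on $k2^k$ vertices is cubic, connected and vertex-transitive, and has diameter at most $3k$. Fix the largest such graph with $m=k2^k\le C/K$. For large $C$ it exists, and $m\ge C/(3K)$ and $k\le\log_2C$.

With probability at least $p/2-o(1)$, the matrix $U$ is regular and has $p(U)\ge p/2$. Since $m$ is fixed, Lemma \ref{lem:correct}(ii) shows that we can count the solutions of any network on this graph with $q_B\le q_0$. The count is correct with probability bounded away from zero, and it takes time $q^{O(A)}$ and $O(1)$ calls. We now use this routine to solve satisfiability.

Given a sparse formula with $\ell$ clauses, place each variable and each clause at an independent uniform vertex. For each of the at most $3\ell$ occurrences of a variable in a clause, join their vertices by a uniformly random shortest path. By transitivity, a given path meets a given vertex with probability at most $(3k+1)/m$. Each path is independent of all but at most four others. By Chebyshev's inequality, with probability $1-o(1)$ as $\ell\to\infty$, every vertex meets at most $16k\ell/m$ paths. We abandon the trial otherwise.

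A label on an edge is an assignment to the variables that have a path through that edge. At a vertex $v$, consider the assignments to the variables that have a path meeting $v$. For each one that satisfies the clauses placed at $v$, put its three restrictions into $T_v$. The paths of one variable form a connected subgraph, so solutions of the network correspond to satisfying assignments of the formula. The total length of the lists is at most
\begin{equation}
S=m\,2^{16k\ell/m}.
\end{equation}

The counts are unreliable, so we use them to find a solution, which can be checked. Suppose that a solution exists, and process the vertices in turn. At $v$, choose $j$ uniformly from $\{0,\dots,\lceil\log_2S\rceil\}$ and keep each entry of $T_v$ independently with probability $2^{-j}$. Let $y\ge1$ be the number of entries of $T_v$ that were used by some solution before this step. If $2^{j-1}<y\le2^j$, exactly one of them survives with probability at least $1/(2e)$. So with probability $\Omega(\ell^{-m})$, exactly one solution remains at the end.

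Now, for each $v$ separately, repeat the $i$-th entry of $T_v$ exactly $i$ times and count the solutions. The count is the index of the entry that the remaining solution uses at $v$. These $m$ networks have $q_B\le4S^2$, so we can take $q=\lceil(5S^2)^{8A}\rceil$. All $m$ counts are correct with probability bounded away from zero. Hence $O(\ell^m)$ independent trials find a solution with probability at least $2/3$ if one exists. We accept only a solution that has been verified.

It remains to bound the time. We have $\log_2q\le256Ak\ell/m+O(1)$, and so
\begin{equation}
\frac{cC}{\ln C}\log_2q\le1200AKc\,\ell+O(1).
\end{equation}
Take $c=\delta/(2400AK)$. Take $C_0$ so large that the graph above exists and $q^{cC/\ln C}$ dominates the overhead $q^{O(A)}$. The total time is then $O(\ell^m2^{\delta\ell/2})=O(2^{\delta\ell})$, contradicting rETH.

\end{document}
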